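# Heating and cooling the Gibbs state of an unknown Hamiltonian

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many copies of the Gibbs state $\rho_\beta\propto e^{-\beta H}$ of an unknown low-intersection Hamiltonian on $N$ qubits are needed to produce one copy of $\rho_{\beta'}$, to trace distance $\delta$. Learning the target state first takes $\Omega(N)$ copies. We show that between any two fixed high temperatures, $O(\log(N/\delta))$ copies suffice, and that this is optimal. The algorithm rests on a structural result: up to constant factors and an additive logarithm, copies of a high-temperature Gibbs state are interchangeable with independent coins whose biases are proportional to the coefficients of $H$.

We then study cooling to an arbitrary fixed temperature. For commuting terms, the number of copies is determined by the susceptibility, up to logarithmic factors and an arbitrarily small shift in temperature. For noncommuting terms this fails. There are two-dimensional Hamiltonians made of decoupled pieces of $O(\log N)$ qubits that need $N^{1-O(1/\beta')}$ copies, although $O(N)$ copies always suffice.

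## 1 Introduction

This paper concerns what can be done with copies of a Gibbs state when there are too few of them to learn it. Haah, Kothari, and Tang [HKT22] showed that at high temperature, $O(\log N/(\beta\varepsilon)^2)$ copies determine every coefficient of the Hamiltonian to error $\varepsilon$. To describe the state in trace distance one needs $\varepsilon\approx N^{-1/2}$, since the errors accumulate over the system. We show that logarithmically many copies are nevertheless enough to change the temperature of the whole system.

**Motivation.** Suppose that a material can be equilibrated at one temperature, and we would like to run an arbitrary experiment on it at another. The state we want is a function of the state we have, since $\rho_{\beta'}\propto\rho_\beta^{\beta'/\beta}$. Nonlinear functions of a state require several copies, and their number is an exchange rate between the two temperatures. It bounds how much more useful one temperature can be than the other, for all tasks at once. Samples at several temperatures are considered in [HKT22, Remark 5.4], for the single task of learning the coefficients.

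**Problem statement.** Let $H=\sum_{a=1}^M\lambda_aE_a$, where the terms $E_a$ are known, distinct, non-identity Pauli strings and $\lambda\in[-1,1]^M$ is unknown. We assume that $H$ is *low-intersection*: each term acts on at most $L$ qubits and overlaps at most $\mathfrak d$ other terms. Implied constants may depend on $L$ and $\mathfrak d$.

Define $\mathsf S_\delta(\beta\to\beta')$ to be the least $S\ge1$ for which some quantum channel $\Phi$ satisfies
$$\tfrac12\big\|\Phi(\rho_\beta^{\otimes S})-\rho_{\beta'}\big\|_1\le\delta\qquad\text{for all }\lambda\in[-1,1]^M.$$
The channel may depend on the terms and on $\beta,\beta'>0$. We omit the subscript when $\delta=1/10$, and we write $\kappa=\beta'/\beta$.

**Prior work.** We know of no earlier study of this quantity. The available approach is to learn $H$ and then prepare the Gibbs state of the estimate. Hamiltonian learning is now possible at all temperatures [AAKS21, BLMT24a, CAN25]. Its sample complexity is known on chains [KG26] and, up to logarithms, on lattices [Yan26]. For $\ell_2$ error $\varepsilon$ on lattices, $O(N/\varepsilon^2)$ copies suffice [JW26], matching the lower bound of [HKT22, Theorem 5.5]. This approach cannot go below $\Omega(N)$ copies, because that many are needed to learn even a product distribution in total variation distance.

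Virtual cooling [Cot+19] uses several copies to estimate expectation values at a lower temperature, but does not produce the colder state. Sample amplification [AGSV20] produces additional samples of a classical distribution without learning it, but does not change the distribution.

**Our results.** Below, $\beta_c>0$ is a constant that depends only on $L$ and $\mathfrak d$. We have not optimized it.

**Theorem 1.1 (Algorithm).** *If $\beta,\beta'\le\beta_c$, then $\mathsf S_\delta(\beta\to\beta')=O\big((1+\kappa^2)\log\frac N\delta\big)$. The algorithm makes fixed single-qubit Pauli measurements and outputs a random product of stabilizer states. Its expected running time is linear in the number of input qubits.*

The logarithm is needed even without interactions, and even for heating.

**Theorem 1.2 (Lower bound).** *Let the terms be $Z_1,\dots,Z_N$, let $\beta\ne\beta'$ and $\delta\le1/10$, and let $N/\delta$ be sufficiently large. Then $\mathsf S_\delta(\beta\to\beta')=\Omega(\log\frac N\delta)$, with a constant depending on $\beta$ and $\beta'$. If $\kappa\ge2$, then $\mathsf S_\delta(\beta\to\beta')=\Omega(\kappa^2\log\frac N\delta)$, with a constant depending only on $\beta'$.*

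Theorem 1.1 follows from a more general statement. A *round of $\alpha$-coins* is a list of $M$ independent signs with means $\alpha\lambda_1,\dots,\alpha\lambda_M$. Put $A=1/(16\beta_c)$.

**Theorem 1.3 (Equivalence with coins).** *Let $A\beta\le\alpha\le1/16$ and $k\ge1$. Both of the following can be done to trace distance $\delta$ without knowledge of $\lambda$.*

*(a) From $O\big((\alpha/\beta)^2(k+\log\frac N\delta)\big)$ copies of $\rho_\beta$, produce $k$ independent rounds of $\alpha$-coins.*

*(b) From $O(k+\log\frac N\delta)$ rounds of $\alpha$-coins, produce $\rho_\beta^{\otimes k}$.*

For $\alpha=A\beta$, both conversion rates are constant. So every statistical problem about $\lambda$ has the same sample complexity for Gibbs states as for coins, up to constant factors, an additive logarithm, and an extra failure probability $\delta$. This holds for every set of terms, and it allows arbitrary joint measurements. For example, when $\beta\le\beta_c$, the sample bound of [HKT22] follows from part (a) and Hoeffding's inequality.

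We next let $\beta'$ be arbitrary. Write $\mathcal L(z)=\log\operatorname{Tr}\exp(-\sum_az_aE_a)$, and define the *susceptibility*
$$\chi(r)=\max_{z\in[-r,r]^M}\|\nabla^2\mathcal L(z)\|\in[1,M].$$

**Theorem 1.4 (Commuting terms).** *Fix $\beta\le\beta_c$ and $\beta'>\eta>0$. If the terms commute, then*
$$\Omega\Big(\frac{\chi(\beta'-\eta)}{\log^2N}\Big)\le\mathsf S(\beta\to\beta')\le O\big((\chi(\beta'+\eta)+\log N)\log N\big).$$

Thus $O(\log^2N)$ copies suffice as long as the susceptibility stays bounded. Cooling the square-lattice Ising model with unknown fields and couplings past its critical temperature takes $N^{1-o(1)}$ copies. One might expect the same description for all Hamiltonians, but noncommutativity creates a second obstruction.

**Theorem 1.5 (Noncommuting terms).** *Fix $\beta$ and $\beta'$.*

*(a) If $\beta\le\beta_c$, then $\mathsf S_\delta(\beta\to\beta')=O(N/\delta)$ for every low-intersection set of terms.*

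*(b) There is an absolute constant $C$ such that, for all large $N$, some set of nearest-neighbor terms on $N$ sites of $\mathbb Z^2$ has*
$$\mathsf S(\beta\to\beta')\ge N^{1-C(1+\beta)/\beta'}.$$
*These terms form decoupled pieces of $O(\log N)$ qubits, so $\chi(r)=O(\log N)$ for every $r$.*

The upper bounds in Theorems 1.4 and 1.5 concern the number of copies only. We make no claim about their running time.

**High-level overview of techniques.** Measuring $-E_a$ gives a sign whose mean is $\beta\lambda_a+O(\beta^2)$. Two things separate these signs from coins: their means are nonlinear, and signs from the same copy are correlated. We remove both at once. We read the outcomes one at a time and expand the mean of each, *conditioned on everything read so far*, as a power series in $\lambda$. To cancel the nonlinear part, we pick one monomial at random and evaluate it on recursively generated coins. The recursion is subcritical, and its outputs are exactly independent. A second power series turns the coins into a Gibbs state, one qubit at a time.

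For commuting terms, the target is a mixture of Gibbs states with randomly perturbed coefficients. The mixing density is log-concave when the perturbation has variance below $1/\chi$, and we sample it using only Gaussian observations of $\lambda$.

For Theorem 1.5(b), we construct pieces in which a weak field populates high-energy states far beyond their thermal weight. One cold copy then points to a piece in which the field is present. Doing this with hot copies requires almost $N$ of them.

**Comparison with previous algorithms.** The algorithm of [HKT22] inverts the expansion of the unconditioned expectation values by Newton's method. We use nearly the same measurements and replace that inversion by a randomized one that has no bias.

Bakshi, Liu, Moitra, and Tang [BLMT24b] proved that high-temperature Gibbs states are mixtures of product stabilizer states, and sampled such a mixture for known $H$. The particular mixture in Section 4.3 is due to Kim, Yang, and Lee [KYL26]. Our contribution there is to sample it when $H$ is unknown.

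Evaluating a power series through a random monomial is a standard technique for Bernoulli factories [KO94, NP05]. Lemma 4.1 plays the role of a linear factory [Hub16], for inputs whose means depend on the past. Subcritical recursion is used for perfect sampling in [AJ22].

## 2 Preliminaries

### 2.1 Notations and conventions

We assume that $\mathfrak d\ge2$ and that each qubit belongs to some term, so $M=\Theta(N)$. For $z\in\mathbb C^M$ let $H(z)=\sum_az_aE_a$. For real $z$ let $\rho(z)=e^{-H(z)}/\operatorname{Tr}e^{-H(z)}$. We write $\theta=\beta\lambda$, so that $\rho_\beta=\rho(\theta)$.

Duhamel's formula and Hölder's inequality give $\|\partial_a^je^{-H(z)}\|_1\le\operatorname{Tr}e^{-H(z)}$. By the quotient rule,
$$\|\partial_a\rho(z)\|_1\le2,\qquad\|\partial_a^2\rho(z)\|_1\le6,\qquad\partial_a^2\mathcal L(z)\le1.\tag{1}$$
The function $\mathcal L$ is convex, and its Bregman divergence is the relative entropy between Gibbs states.

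Running times count arithmetic operations on reals, uniform random numbers, and single-qubit measurements and preparations.

### 2.2 Clusters

The dual interaction graph $\mathfrak G$ has vertex set $[M]$ and joins terms whose supports meet. For $F\subseteq[M]$, let $\Gamma[F]$ be $F$ together with its neighbors. A *cluster* $\mathbf W$ is a multiset of terms. It has size $|\mathbf W|$, counted with multiplicity, and it defines a monomial $z^{\mathbf W}$.

By [HKT22, Proposition 3.6], at most $e\mathfrak d(1+e(\mathfrak d-1))^{m-1}\le(e\mathfrak d)^m$ clusters of size $m$ have connected support and contain a given term. Let $\mathcal C_a$ be the set of nonempty clusters $\mathbf W$ for which $\operatorname{Supp}\mathbf W\cup\{a\}$ is connected. With $D=9\mathfrak d^2$, it follows that $\mathcal C_a$ has at most $D^m$ members of size $m$. Also, at most $D^m$ terms lie within distance $m$ of a given term.

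## 3 Series expansions of conditional probabilities

A *pinning* is a product $\omega=\omega_1\otimes\dots\otimes\omega_N$ of Hermitian matrices with $\operatorname{Tr}\omega_i=1$ and $\|\omega_i\|_1\le3$. The factors need not be positive. Define $\mathcal Z_\omega(z)=\operatorname{Tr}(\omega e^{-H(z)})$. The following theorem is all that our algorithms need to know about these functions.

**Theorem 3.1.** *There is a constant $K=K(L,\mathfrak d)\ge1$ with the following property. Let $\omega,\omega'$ be pinnings that agree outside $\operatorname{Supp}E_a$. For $\|z\|_\infty\le1/K$ we have $\mathcal Z_\omega(z)\ne0$ and*
$$\frac{\mathcal Z_{\omega'}(z)}{\mathcal Z_\omega(z)}=1+\sum_{\mathbf W\in\mathcal C_a}r_{\mathbf W}z^{\mathbf W},\qquad|r_{\mathbf W}|\le K^{|\mathbf W|}.$$
*Each $r_{\mathbf W}$ is real and can be computed in time $K^{|\mathbf W|}$.*

*Proof.* We use Dobrushin's inductive method [Dob96]. Fix $\omega$. For $U\subseteq[M]$, let $\mathcal Z_U$ be $\mathcal Z_\omega$ with the variables outside $U$ set to zero. Let $w(F)$ be the part of the power series of $\mathcal Z_\omega$ whose monomials have support exactly $F$. Then $\mathcal Z_U=\sum_{F\subseteq U}w(F)$ and $\mathcal Z_\varnothing=1$.

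If $U$ and $U'$ act on disjoint sets of qubits, then $\mathcal Z_{U\cup U'}=\mathcal Z_U\mathcal Z_{U'}$. Hence $w$ is multiplicative over connected components. A product of terms from $F$ acts on at most $L|F|$ qubits, so
$$|w(F)|\le3^{L|F|}\prod_{b\in F}(e^{|z_b|}-1).\tag{2}$$
Choose $\varrho>0$ with $3^L(e^\varrho-1)=\zeta:=1/(e^2\mathfrak d(\mathfrak d+3))$, and let $\|z\|_\infty\le\varrho$. We claim that
$$|\mathcal Z_U-\mathcal Z_{U\setminus b}|\le\frac{|\mathcal Z_{U\setminus b}|}{\mathfrak d+2}\qquad\text{for all }b\in U.\tag{3}$$

Assume (3) for all smaller sets. Deleting a term from a subset of $U\setminus b$ then multiplies $|\mathcal Z|$ by at most $1+1/(\mathfrak d+1)$. So $|\mathcal Z_{U\setminus\Gamma[F]}|\le e^{|F|}|\mathcal Z_{U\setminus b}|$ whenever $b\in F$. Sorting sets by their component containing $b$ gives
$$|\mathcal Z_U-\mathcal Z_{U\setminus b}|=\Big|\sum_{\substack{b\in F\subseteq U\\F\text{ connected}}}w(F)\,\mathcal Z_{U\setminus\Gamma[F]}\Big|\le|\mathcal Z_{U\setminus b}|\sum_{m\ge1}(e^2\mathfrak d\zeta)^m.$$
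The last sum equals $1/(\mathfrak d+2)$, which proves (3). In particular $\mathcal Z_\omega\ne0$.

The functions $\mathcal Z_\omega$ and $\mathcal Z_{\omega'}$ coincide once the at most $\mathfrak d+1$ terms of $\Gamma[a]$ are deleted. So (3) gives $|\mathcal Z_{\omega'}/\mathcal Z_\omega|\le e^2$ on the polydisc of radius $\varrho$. Cauchy's estimate yields $|r_{\mathbf W}|\le e^2\varrho^{-|\mathbf W|}$.

Suppose that $\operatorname{Supp}\mathbf W\cup\{a\}$ has a component $F$ that does not contain $a$. Set the variables outside $\operatorname{Supp}\mathbf W$ to zero. The numerator and denominator then share the factor $\mathcal Z_F$, so their ratio does not involve the variables of $F$. Hence $r_{\mathbf W}=0$.

Finally, $r_{\mathbf W}$ can be found by power series arithmetic with matrices on at most $L|\mathbf W|$ qubits, keeping only the at most $2^{|\mathbf W|}$ monomials that divide $z^{\mathbf W}$. This takes time $2^{O(|\mathbf W|)}$. Take $K\ge e^2/\varrho$ large enough to cover this cost. ∎

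We now fix the constants
$$p=\frac1{100KD^2},\qquad A=\frac{2K^2}{p^2},\qquad\beta_c=\frac1{16A}.$$
To *draw a cluster at $a$* is to select each $\mathbf W\in\mathcal C_a$ with probability $p^{|\mathbf W|}$, and to select nothing with the remaining probability. The expected size of the draw is at most $\sum_mm(Dp)^m\le1/2$. Drawing $\mathbf W$ and computing $r_{\mathbf W}$ take expected constant time.

## 4 Conversion algorithms

In Sections 4.2 and 4.3 we put $B=\beta/\alpha$, so that an $\alpha$-coin for term $a$ has mean $\theta_a/B$. The hypothesis of Theorem 1.3 becomes
$$16\beta\le B\le\frac{p^2}{2K^2}.\tag{4}$$
We describe each algorithm with an unlimited supply of inputs, show that it is exact, and then bound how much of the supply it uses. Cutting off the supply changes the output by at most the probability of running out.

### 4.1 Bounded unbiased averages

An ordinary average of weakly biased signs is usually small, but we need one that is always small. Clipping would introduce bias. Instead we reduce the weights whenever the sum approaches the boundary.

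**Lemma 4.1.** *Let $0<h\le1/5$. Let $X_1,X_2,\dots$ be signs whose conditional means $\mu_j$, given the past, satisfy $|\mu_j|\le h$. There are a stopping time $T$ and weights $w_j\ge0$, each computed from $X_1,\dots,X_{j-1}$, such that $\sum_{j\le T}w_j=1$ and $Y=\sum_{j\le T}w_jX_j$ satisfies*
$$|Y|\le4h,\qquad\mathbb E\,Y=\mathbb E\sum_{j\le T}w_j\mu_j,\qquad\mathbb E\,e^{h^2T/64}\le4.$$

*Proof.* Define
$$G_j^\pm=2h+\sum_{i\le j}w_i(2h\pm X_i),\qquad w_j=\min\Big\{\tfrac h8G_{j-1}^+,\ \tfrac h8G_{j-1}^-,\ 1-\sum_{i<j}w_i\Big\},$$
and stop when the weights sum to $1$. Put $u^\pm=w_j/G_{j-1}^\pm\le h/8$. Then $G_j^\pm=G_{j-1}^\pm(1+u^\pm(2h\pm X_j))$, so both sequences stay positive. At time $T$ this says $|Y|<4h$.

Since $1/(1+y)\le1-y+2y^2$ for $|y|\le1/2$,
$$\mathbb E\big[G_{j-1}^\pm/G_j^\pm\mid\text{past}\big]\le1-u^\pm h+4(u^\pm)^2\le1-u^\pm h/2.$$
Let $\Psi_j=1/G_j^++1/G_j^-$. The event $T>j$ is determined before $X_j$ is seen. On this event, the larger summand of $\Psi_{j-1}$ has $u=h/8$. Therefore
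$$\mathbb E[\Psi_j\mathbf 1_{T>j}]\le(1-h^2/32)\,\mathbb E[\Psi_{j-1}\mathbf 1_{T>j-1}].$$
We have $\Psi_0=1/h$, and $\Psi_j\ge1/(2h)$ because $G_j^++G_j^-\le8h$. So $\Pr[T>j]\le2e^{-h^2j/32}$, and summing this tail gives the bound on $T$.

Finally, the partial sums of $w_j(X_j-\mu_j)$ form a bounded martingale, so their limit has mean zero. ∎

### 4.2 From Gibbs states to coins

Color the terms with $\mathfrak d^2+1$ colors so that terms of the same color are at distance at least $3$ in $\mathfrak G$. Give each color its own supply of copies. On each copy, for every term $a$ of that color, measure each qubit of $\operatorname{Supp}E_a$ in the eigenbasis of the corresponding factor of $E_a$. The outcomes on $\operatorname{Supp}E_a$ form a *record* of $a$. Its *value* is minus the product of these outcomes.

The rest of the algorithm is classical. It reads records adaptively, each at most once.

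**Lemma 4.2.** *Conditioned on everything read so far, the value of an unread record of $a$ has mean*
$$\mu=\theta_a+\sum_{\mathbf W\in\mathcal C_a,\ |\mathbf W|\ge2}r_{\mathbf W}\theta^{\mathbf W},\qquad|r_{\mathbf W}|\le K^{|\mathbf W|}.\tag{5}$$
*The coefficients depend on what has been read but not on $\theta$. Moreover $|\mu|\le2\beta$.*

*Proof.* Different copies are independent, so only the records read from the same copy matter. Let $\omega$ be the observed projector on each qubit of that copy that has been read, and $I/2$ elsewhere. Let $\ell=|\operatorname{Supp}E_a|$. The new record equals $x\in\{\pm1\}^\ell$ with probability $2^{-\ell}\mathcal Z_{\omega^x}(\theta)/\mathcal Z_\omega(\theta)$, where $\omega^x$ also includes the projectors for $x$.

So $\mu$ is a signed average of ratios from Theorem 3.1, and its coefficients obey the same bound. Summing over $x$ gives
$$\mu=-\operatorname{Tr}(\omega E_ae^{-H(\theta)})/\mathcal Z_\omega(\theta).$$
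The constant coefficient is $-\operatorname{Tr}(\omega E_a)=0$, and so the coefficient of $\theta_b$ is $\operatorname{Tr}(\omega E_aE_b)$. If $b\notin\Gamma[a]$, this trace factorizes and vanishes. If $b\in\Gamma[a]$, the coloring ensures that $E_aE_b$ acts only on unread qubits, so the trace is $\delta_{ab}$.

Lastly, $|\mu|\le\beta+\sum_{m\ge2}(DK\beta)^m\le2\beta$. ∎

When nothing has been read, $\mu=\partial_a\mathcal L(\theta)$. Differentiating (5) bounds the absolute row sums of the Hessian, so
$$\chi(\beta_c)\le1+\sum_{m\ge2}m(DK)^m\beta_c^{m-1}\le2.\tag{6}$$

> **Algorithm 1: $\mathrm{Coin}(a)$**
>
> 1. Apply Lemma 4.1 with $h=B/8$ to the values of successive unread records of $a$. This gives weights $w_j$ and a number $Y$.
> 2. Draw a cluster $\mathbf W$ at $a$. Call $\mathrm{Coin}(b)$ for each $b\in\mathbf W$ in turn, with multiplicity. Let $\Pi$ be the product of the results.
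> 3. If $|\mathbf W|\ge2$, set $R=\bar r_{\mathbf W}(B/p)^{|\mathbf W|}\Pi$. Here $\bar r_{\mathbf W}=\sum_jw_jr^{(j)}_{\mathbf W}$, and $r^{(j)}_{\mathbf W}$ is the coefficient in (5) for the $j$th record of Step 1. Otherwise set $R=0$.
> 4. Return a sign with mean $(Y-R)/B$.

By (4), we have $|\mu|\le h$, $|Y|\le B/2$, and $|R|\le(KB/p)^2\le B/2$. So every step is well defined. A call makes at most $1/2$ further calls in expectation, so the recursion terminates almost surely.

**Lemma 4.3.** *Conditioned on everything that precedes it, a call to $\mathrm{Coin}(a)$ has mean $\theta_a/B$.*

*Proof.* Let $\epsilon\le2$ be the supremum, over all terms and all possible pasts, of the error in this assertion. By Lemmas 4.1 and 4.2,
$$\mathbb E\,Y=\theta_a+\mathbb E\sum_{|\mathbf W|\ge2}\bar r_{\mathbf W}\theta^{\mathbf W}.$$
Condition on Step 1 and on $\mathbf W$. Replacing the factors of $\Pi$ by their intended means, from last to first, shows that $\mathbb E\,\Pi$ is within $|\mathbf W|\epsilon$ of $\theta^{\mathbf W}/B^{|\mathbf W|}$. Averaging over $\mathbf W$,
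$$\Big|\mathbb E[R\mid\text{Step 1}]-\sum_{|\mathbf W|\ge2}\bar r_{\mathbf W}\theta^{\mathbf W}\Big|\le\sum_{\mathbf W\in\mathcal C_a}p^{|\mathbf W|}\,\frac B2\,|\mathbf W|\,\epsilon\le\frac{B\epsilon}4.$$
So the mean of $(Y-R)/B$ is within $\epsilon/4$ of $\theta_a/B$. Hence $\epsilon\le\epsilon/4$, and $\epsilon=0$. ∎

*Proof of Theorem 1.3(a).* Call $\mathrm{Coin}(a)$ $k$ times for every $a$. By Lemma 4.3 the results are independent and have the required means. It remains to count the records that are read.

The recursion trees depend only on the cluster draws, so they are independent. There are at most $4^y$ ordered trees with $y$ non-root calls. Each has at most $D^y$ labelings, and each labeled tree occurs with probability at most $p^y$. So a tree has exactly $y$ non-root calls with probability at most $(4Dp)^y$. Its labels form a connected set, so they lie within distance $y$ of the root.

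Let $V_{ab}$ count the calls to $\mathrm{Coin}(b)$ in a tree rooted at $a$. Then
$$\sum_a(\mathbb E\,e^{V_{ab}}-1)\le\sum_{y\ge0}D^y\,e^{y+1}(4Dp)^y\le6.$$
The total number $V_b$ of calls to $\mathrm{Coin}(b)$ therefore has $\mathbb E\,e^{V_b}\le e^{6k}$. With probability at least $1-\delta/2$, every $V_b$ is at most $v=\lceil6k+\log(2M/\delta)\rceil$.

Only Step 1 of $\mathrm{Coin}(b)$ reads records of $b$. By Lemma 4.1, applied conditionally, the first $v$ such steps read more than $J$ records with probability at most $4^ve^{-h^2J/64}$. This is at most $\delta/(2M)$ for some $J=O(v/B^2)$. So $J$ copies per color suffice.

The expected number of calls is $O(kM)$, and each takes expected time $O(B^{-2})$. ∎

### 4.3 From coins to Gibbs states

*Proof of Theorem 1.3(b).* Let $s$ range over the six single-qubit stabilizer states, and put $\hat s=3|s\rangle\langle s|-I$. Checking on the Pauli matrices shows that
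$$O=\tfrac13\sum_s\operatorname{Tr}(\hat sO)\,|s\rangle\langle s|\quad\text{for every }O\in\mathbb C^{2\times2},\qquad\tfrac16\sum_s\hat s=I/2.$$
Let $\omega(s_{\le i})$ be the pinning with $\hat s_1,\dots,\hat s_i$ on the first $i$ qubits and $I/2$ on the others. Applying the first identity to every qubit gives
$$\rho(\theta)=\sum_{s_1,\dots,s_N}\Big(\prod_{i=1}^Nq_i(s_i\mid s_{<i})\Big)\bigotimes_i|s_i\rangle\langle s_i|,\qquad q_i(s_i\mid s_{<i})=\frac{\mathcal Z_{\omega(s_{\le i})}(\theta)}{6\,\mathcal Z_{\omega(s_{<i})}(\theta)}.$$
Fix a term $a(i)$ acting on qubit $i$. By Theorem 3.1,
$$6q_i(s_i\mid s_{<i})=1+\sum_{\mathbf W\in\mathcal C_{a(i)}}r_{\mathbf W}(s_{\le i})\,\theta^{\mathbf W}.$$
The second identity shows that $\sum_{s_i}q_i=1$ identically in $\theta$. Hence $\sum_{s_i}r_{\mathbf W}(s_{\le i})=0$ for every $\mathbf W$.

For $i=1,\dots,N$, draw a cluster $\mathbf W$ at $a(i)$. If nothing is drawn, choose $s_i$ uniformly. Otherwise take a fresh coin for each $b\in\mathbf W$, with multiplicity, let $\Pi$ be their product, and choose $s_i$ with probability
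$$\tfrac16\big(1+r_{\mathbf W}(s_{\le i})(B/p)^{|\mathbf W|}\Pi\big).$$
These six numbers sum to $1$, and they are nonnegative because $KB/p\le1$. Averaged over the draw and the coins, the probability of $s_i$ is $q_i(s_i\mid s_{<i})$. So preparing $\bigotimes_i|s_i\rangle$ produces exactly $\rho(\theta)$. Repeat this $k$ times.

Let $V_{ib}$ count the coins for term $b$ used at qubit $i$ in one repetition. These counts are independent over $i$, and
$$\sum_i(\mathbb E\,e^{V_{ib}}-1)\le L\sum_{m\ge1}D^m(eDp)^m\le L.$$
As before, $Lk+\log(M/\delta)$ rounds suffice with probability $1-\delta$. The expected time is $O(kN)$. ∎

*Proof of Theorem 1.1.* Take $\alpha=A\max(\beta,\beta')$. Use Theorem 1.3(a) at $\beta$ to produce $O(\log(N/\delta))$ rounds, and then Theorem 1.3(b) at $\beta'$ with $k=1$. Allow error $\delta/2$ in each step. ∎

### 4.4 Cooling to low temperature

In this subsection $\beta\le\beta_c$ and $\beta'$ are fixed, $\alpha=1/16$, and $\theta'=\beta'\lambda$.

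*Proof of Theorem 1.5(a).* Average $k$ rounds and multiply by $16\beta'$. This gives a vector $z$ with mean $\theta'$ and independent coordinates of variance $O(1/k)$. Output $\rho(z)$. Replace the coordinates by their means one at a time. The first-order Taylor terms have mean zero, so (1) gives
$$\|\mathbb E\,\rho(z)-\rho(\theta')\|_1\le3\sum_a\operatorname{Var}z_a=O(M/k).$$
Take $k=O(N/\delta)$ and apply Theorem 1.3(a). ∎

For commuting terms we first turn coins into Gaussians. The next lemma is a rejection kernel in the sense of [BBH18], made exact by the Poisson exponentiation used in [DHKN17].

**Lemma 4.4.** *From independent signs of unknown mean $x$, one can sample exactly from $\mathcal N(x,1)$. With probability $1-\delta$, producing $v$ samples uses $O(v+\log(1/\delta))$ signs.*

*Proof.* Draw $y\sim\mathcal N(0,2)$ and then a $\mathrm{Poisson}(2|y|)$ number of signs. All of them equal $\operatorname{sgn}y$ with probability $e^{xy-|y|}$. If they do, accept $y$ with probability $e^{-(|y|/2-1)^2}$. Repeat until acceptance.

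The accepted density is proportional to $e^{xy-y^2/2}$. A trial succeeds with probability $e^{x^2/2}/(e\sqrt2)>1/4$, and the number of signs it uses has finite exponential moments. Chernoff bounds on the number of trials and on their total cost finish the proof. ∎

The following proof combines a Gaussian decomposition like that of [BB19] with the alternating sampler of [LST21]. We use the transport inequality [BL00]: if $\nu\propto e^{-V}$ on a convex set and $\nabla^2V\succeq\gamma I$, then $W_2(\nu',\nu)^2\le\frac2\gamma D_{\mathrm{KL}}(\nu'\|\nu)$ for all $\nu'$.

*Proof of the upper bound in Theorem 1.4.* Let
$$t=\min\Big\{\frac1{2\chi(\beta'+\eta)},\ \frac\eta2,\ \frac{\eta^2}{8\log(60M)}\Big\},\qquad\pi(z)\propto e^{\mathcal L(z)-\|z-\theta'\|_2^2/2t}.$$
On a joint eigenspace of the terms, $H(z)=z\cdot x$ for some $x\in\{\pm1\}^M$. Completing the square,
$$e^{-z\cdot x-\|z-\theta'\|_2^2/2t}=e^{tM/2}\,e^{-\theta'\cdot x}\,e^{-\|z-\theta'+tx\|_2^2/2t}.$$
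This has two consequences. First, $\mathbb E_{z\sim\pi}\,\rho(z)=\rho(\theta')$. Second, $\pi$ is a mixture of the Gaussians $\mathcal N(\theta'-tx,tI)$. So its mass outside the box $\mathcal B=[-\beta'-\eta,\beta'+\eta]^M$ is at most $2Me^{-\eta^2/8t}\le1/30$. Let $\pi_{\mathcal B}$ be $\pi$ conditioned on $\mathcal B$.

Consider the following Markov chain. From $z$, take a fresh $Y\sim\mathcal N(\theta',tI)$ and set $u=(z+Y)/2$. Draw the next state from
$$\nu_u(z')\propto\mathbf 1_{\mathcal B}(z')\,e^{\mathcal L(z')-\|z'-u\|_2^2/t}.$$
The unknown vector $\lambda$ enters only through $Y$. The chain alternates between the two conditional distributions of the density proportional to
$$\mathbf 1_{\mathcal B}(z)\exp\big(\mathcal L(z)-\|z-u\|_2^2/t-\|u-\theta'\|_2^2/t\big).$$
The $z$-marginal of this density is $\pi_{\mathcal B}$, which is therefore stationary.

Each $\nu_u$ satisfies the transport inequality with $\gamma=3/(2t)$. Let $m_u$ be its mean. Applying the inequality in both directions,
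$$\frac3{2t}W_2(\nu_u,\nu_{u'})^2\le D_{\mathrm{KL}}(\nu_u\|\nu_{u'})+D_{\mathrm{KL}}(\nu_{u'}\|\nu_u)=\frac2t\langle u-u',m_u-m_{u'}\rangle.$$
Since $\|m_u-m_{u'}\|_2\le W_2(\nu_u,\nu_{u'})$, we obtain $W_2(\nu_u,\nu_{u'})\le\frac43\|u-u'\|_2$. Coupling two chains with the same $Y$ shows that each step contracts $W_2$ by $2/3$.

Start from $z=0$, run $J$ steps, and output $\rho(z)$. By (1), the output is within trace distance $(2/3)^J(\beta'+\eta)M$ of $\mathbb E_{\pi_{\mathcal B}}\rho(z)$. This is at most $1/30$ for some $J=O(\log N)$.

Each coordinate of $Y$ is obtained from $O(1/t)$ samples of $\mathcal N(\lambda_a/16,1)$ by averaging, scaling, and adding noise. By Lemma 4.4 and Theorem 1.3(a), $O(t^{-1}\log N)$ copies provide all of these with total error $1/30$. ∎

## 5 Lower bounds

The bounds in this section hold for arbitrary channels.

### 5.1 Lower bound for noninteracting qubits

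For the terms $Z_1,\dots,Z_N$, the input at site $i$ consists of $S$ independent signs of mean $\tanh\theta_i$. The target is one sign of mean $\tanh(\kappa\theta_i)$. Relative to the uniform distribution, the input at one site has density $\ell_{\theta_i}$, where
$$\ell_z(y)=\prod_{j=1}^S(1+y_j\tanh z),\qquad\|\ell_z\|_2^2=(1+|\tanh z|^2)^S.$$
The norm is that of $L^2$ of the uniform distribution, and the formula holds for complex $z$. As in moment-matching arguments [WY16], we look for two priors with similar inputs and different targets.

**Lemma 5.1.** *There is an absolute constant $C_1$ such that the following holds for $\delta\le1/10$. Let $\Lambda\ne0$ be a finitely supported odd signed measure on $[-\beta,\beta]$, with total variation $\|\Lambda\|$. Let $g=|\int\tanh(\kappa z)\,d\Lambda|$. If*
$$g\ge C_1\Big\|\int\ell_z\,d\Lambda\Big\|_2\qquad\text{and}\qquad g\ge C_1\|\Lambda\|\frac\delta{\sqrt N},$$
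*then $\mathsf S_\delta(\beta\to\beta')>S$.*

*Proof.* Rescale $\Lambda$ so that $g=C_1\delta/\sqrt N$. Then $\|\Lambda\|\le1$. The positive and negative parts of $\Lambda$ are mirror images, each of mass at most $1/2$. Complete each to a probability measure by adding mass at $0$. Draw the $\theta_i$ independently, all from the first measure or all from the second.

At each site, both input densities are at least $1/2$, and they differ by at most $\delta/\sqrt N$ in $L^2$. Their relative entropy is therefore at most $2\delta^2/N$. By Pinsker's inequality the full inputs are within distance $\delta$. A channel with error $\delta$ would force the two averaged targets to be within $3\delta$.

These targets consist of $N$ independent signs with means $\pm g/2$. Their distance is $\Omega(\min(1,g\sqrt N))$, and it tends to $1$ as $g\sqrt N\to\infty$. Since $g\sqrt N=C_1\delta$, it exceeds $3\delta$ when $C_1$ is large. ∎

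*Proof of Theorem 1.2.* Given $n\ge1$ and $\xi>0$, let $P$ be the monic polynomial with the $2n$ equally spaced roots $\pm\xi(2j-1)/(2n)$, for $1\le j\le n$. Consider the divided difference
$$\Lambda F=\sum_{P(x)=0}\frac{F(x)}{P'(x)}=\frac1{2\pi i}\oint\frac{F(z)}{P(z)}\,dz.$$
It is an odd signed measure, and $\|\Lambda\|=(2n/\xi)^{2n-1}/(2n-1)!\le e^{2n}\xi^{1-2n}$.

*Cooling ($\kappa>1$).* Put $z_0=\pi/(2\kappa)$, $\tau=\sqrt{\min(\kappa,2)}$, and $\xi=\epsilon z_0$. Choose $\epsilon\in(0,1)$, depending only on $\tau$ and $\beta'$, so that $\epsilon\le2\beta'/\pi$ and $\tau(1+\epsilon^2)\le\tau^2-\epsilon^2$. The first condition says that $\xi\le\beta$.

The poles of $\tanh(\kappa z)$ are the odd multiples of $iz_0$, each with residue $1/\kappa$. The polynomial $P$ has the same sign at all of them. Pushing the contour to infinity and keeping the two nearest poles gives
$$g\ge\frac2{\kappa|P(iz_0)|}\ge z_0^{1-2n}(1+\epsilon^2)^{-n}\ge\epsilon^{2n-1}(2e^2)^{-n}\|\Lambda\|.$$
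For the input, integrate over the circle $|z|=\tau z_0$. Its radius is at most $\pi/(2\tau)$, so $|\tanh z|\le\tan|z|\le C_\tau/\kappa$ on it. Hence
$$\|\Lambda\ell\|_2\le\tau z_0^{1-2n}(\tau^2-\epsilon^2)^{-n}e^{C_\tau^2S/\kappa^2}\le\tau^{1-n}e^{C_\tau^2S/\kappa^2}g.$$
For large $N/\delta$, both hypotheses of Lemma 5.1 hold with $n=\lfloor c\log(N/\delta)\rfloor$ and any $S\le c'\kappa^2n$. Here $c,c'>0$ depend only on $\tau$ and $\beta'$.

*Heating ($\kappa<1$).* Take the divided difference in the variable $m=\tanh z$ instead, with $\xi=\tanh\beta$. The density $\ell$ is a polynomial of degree $S$ in $m$, so $\Lambda\ell=0$ when $S\le2n-2$.

The target mean $f(m)=\tanh(\kappa\operatorname{artanh}m)$ is bounded and analytic off the real rays $|m|\ge1$. On these rays, $\operatorname{Im}f(x+i0)>0$ for $|x|>1$. Wrapping the contour around the rays gives
$$g=\frac1\pi\int_{|x|>1}\frac{\operatorname{Im}f(x+i0)}{P(x)}\,dx\ge c_\kappa4^{-n},$$
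because $P>0$ for $|x|>1$ and $P\le4^n$ on $[1,2]$. So Lemma 5.1 again applies with $n=\Omega(\log(N/\delta))$. ∎

### 5.2 Lower bound from the susceptibility

*Proof of the lower bound in Theorem 1.4.* Let $\chi=\chi(\beta'-\eta)$ be attained at the point $z$ and the unit vector $v$. Since the terms commute, $X=\sum_av_aE_a$ is a random variable with variance $\chi$ under $\rho(z)$. Also $|X|\le\sqrt M$.

Let $x_0$ be a median of $X$. From $\mathbb E(X-x_0)^2\ge\chi\ge1$ and $(X-x_0)^2\le4M$, we get $\Pr[|X-x_0|\ge\sqrt{\chi/2}]\ge1/(8M)$. Replacing $v$ by $-v$ if necessary,
$$\Pr\big[X\le x_0-\sqrt{\chi/2}\big]\ge\frac1{16M}.$$

Put $s=\sqrt{2/\chi}\,\log(160M)$. Passing to $\rho(z+sv)$ reweights the law of $X$ by $e^{-sX}$. The event $X\ge x_0$ had probability at least $1/2$, and now has probability at most $16Me^{-s\sqrt{\chi/2}}=1/10$. So the two states are at distance at least $2/5$.

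If $s>\eta$, then $\chi=O(\log^2N)$ and the claim is trivial. Otherwise both states are valid targets, and the corresponding inputs must be at distance at least $1/5$. By (6), their relative entropy is at most $S(s/\kappa)^2$. Pinsker's inequality gives $S\ge\frac2{25}\kappa^2/s^2=\Omega(\chi/\log^2N)$. ∎

### 5.3 Lower bound for noncommuting terms

We build a piece in which flipping one qubit creates an extensive energy with amplitude that is only exponentially small. The mechanism is the factorial number of ways to grow a tree. It also underlies the divergence of imaginary-time evolution in two dimensions [Bou15, AD20].

Take a complete binary tree of depth $h$, with its leaves at height $0$. Replace each edge between heights $j$ and $j-1$ by a path of $2^{\lceil j/2\rceil-1}$ edges. Drawing successive levels vertically and horizontally embeds this tree in $\mathbb Z^2$, in the usual H-tree layout. It has $n=\Theta(2^h)$ vertices, each with at most two children.

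Let $d_v$ be the size of the subtree rooted at $v$. Level $j$ contains $O(2^{h-j/2})$ vertices, each with $d_v=O(2^j)$. Therefore
$$\prod_vd_v\le e^{O(n)}.\tag{7}$$

Place a qubit at each vertex, and let $o$ be the root. Define
$$H_0=\sum_u\frac{I-Z_u}2\Big(I+\frac14\sum_{v\text{ child of }u}X_v\Big),\qquad H_s=H_0+sX_o.$$
Up to a multiple of the identity, these use only the terms $Z_v$, $X_v$, and $Z_uX_v$ with $v$ a child of $u$. There are at most $3n$ terms, with $L=2$ and $\mathfrak d\le8$. We have $0\preceq H_0\preceq\frac32nI$ and $H_0|0^n\rangle=0$. Write $\rho_{\beta,s}$ for the Gibbs state of $H_s$ at inverse temperature $\beta$.

**Lemma 5.2.** *There is an absolute constant $c\in(0,1)$ such that the following holds for $\beta'\ge1$. Let $Q$ project onto the eigenvalues of $H_0$ that are at least $cn$, and let $\gamma=(c/2)^n/(6n)$. If $0<s\le\gamma/\beta'^2$, then*
$$\operatorname{Tr}(Q\rho_{\beta',0})\le2^ne^{-c\beta'n},\qquad\operatorname{Tr}(Q\rho_{\beta',s})\ge2^{-n-1}\gamma^2s^2.$$

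*Proof.* The first bound holds because $\operatorname{Tr}e^{-\beta'H_0}\ge1$.

Let $\psi=X_o|0^n\rangle$. A path from $\psi$ to $|1^n\rangle$ in $n-1$ applications of $H_0$ must flip each non-root vertex once, after its parent. By the hook-length formula for trees there are $n!/\prod_vd_v$ such orders. So (7) gives
$$\langle1^n|H_0^{n-1}|\psi\rangle=4^{-(n-1)}\frac{n!}{\prod_vd_v}\ge(2cn)^{n-1}$$
for a small absolute constant $c$. On the other hand,
$$\|H_0^{n-1}\psi\|\le(cn)^{n-1}+(2n)^{n-1}\|Q\psi\|.$$
Together these give $\|Q\psi\|\ge(c/2)^n$.

Since $H_0\succeq0$, the Dyson series gives
$$e^{-\beta'H_s/2}|0^n\rangle=|0^n\rangle-s\int_0^{\beta'/2}e^{-uH_0}\psi\,du+\phi,\qquad\|\phi\|\le(\beta's)^2\le\gamma s.$$
The operator $\int_0^{\beta'/2}e^{-uH_0}du$ commutes with $Q$ and is at least $I/(3n)$. Also $Q|0^n\rangle=0$. Hence
$$\|Qe^{-\beta'H_s/2}|0^n\rangle\|\ge2\gamma s-\gamma s=\gamma s.$$
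It follows that $\operatorname{Tr}(Qe^{-\beta'H_s})\ge\gamma^2s^2$. Finally, $\operatorname{Tr}e^{-\beta'H_s}\le2^ne^{\beta's}\le2^{n+1}$. ∎

The first bound in the lemma decays with $\beta'$, while the second does not. This is what we now exploit.

*Proof of Theorem 1.5(b).* We may assume that $\beta'$ exceeds a large absolute constant, since otherwise the claim is trivial. Choose the depth so that
$$\frac{4\log N}{c\beta'}\le n=O\Big(\frac{\log N}{\beta'}\Big).$$
Take $m=\lfloor N/n\rfloor$ disjoint pieces. Give each leftover qubit a $Z$ term with coefficient zero. The Hessian of $\mathcal L$ is block diagonal, so (1) gives $\chi(r)\le3n$ for all $r$.

Define $s$ by $2^{-n-1}\gamma^2s^2=(\log N)/m$. Then $s^2\le N^{-1+O(1/\beta')}$ and $\gamma\ge N^{-O(1/\beta')}$, so Lemma 5.2 applies for large $N$. Mark each piece independently with probability $1/2$. Marked pieces have Hamiltonian $H_s$, and the others have $H_0$. Consider the task of naming one marked piece.

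*One cold copy solves the task.* Measure $Q$ on every piece, and name a piece on which it occurs. On an unmarked piece it occurs with probability at most $2^ne^{-c\beta'n}\le N^{-2}$. The probability that it occurs on no marked piece is at most $(1-\frac{\log N}{2m})^m\le N^{-1/2}$. So a channel with error $1/10$ would solve the task from $S$ hot copies with probability at least $9/10-o(1)$.

*Few hot copies do not.* We simulate the hot states from coins, as in [DKG12]. By (1), $\|\rho_{\beta,s}-\rho_{\beta,0}\|\le2\beta s$. Also $\rho_{\beta,0}\succeq2^{-n}e^{-3\beta n/2}I$. With $\epsilon=2^{n+1}e^{3\beta n/2}\beta s$, the operators
$$\tau_\pm=\rho_{\beta,0}\pm(\rho_{\beta,s}-\rho_{\beta,0})/\epsilon$$
are therefore states. They satisfy
$$\rho_{\beta,0}=\tfrac12\tau_++\tfrac12\tau_-,\qquad\rho_{\beta,s}=\tfrac{1+\epsilon}2\tau_++\tfrac{1-\epsilon}2\tau_-.$$

Suppose that $S\epsilon^2\log N\le1/16$. The whole input can be prepared from $S$ signs $y_1,\dots,y_S$ per piece, with mean $\epsilon$ on marked pieces and mean $0$ on the others. By Hoeffding's inequality, with probability at least $1-1/N$, every piece has $\sum_jy_j\le S\epsilon+2\sqrt{S\log N}$. On this event, every piece has likelihood ratio
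$$\prod_j(1+\epsilon y_j)\le e^{1/16+1/2}<2.$$
So every piece has posterior probability at most $2/3$ of being marked. No procedure succeeds with probability above $2/3+1/N$.

Comparing the two success probabilities gives $S>1/(16\epsilon^2\log N)\ge N^{1-C(1+\beta)/\beta'}$ for large $N$. ∎

## 6 Discussion

At high temperature, changing the temperature of an unknown Gibbs state takes logarithmically many copies, while learning the state takes linearly many. At low temperature we have found two separate causes of a nearly linear cost. One is a large susceptibility. The other appears in decoupled pieces of logarithmic size, and by Theorem 1.4 it has no analogue for commuting terms.

Our example for the second cause relies on branching, which a chain does not allow. We expect that noncommuting chains can be cooled to any fixed temperature from polylogarithmically many copies, but we have not proved this. Our algorithms also require the input to be at high temperature. It remains open whether a polylogarithmic number of low-temperature copies can always be converted into a round of coins. By Theorem 1.3(b), this would imply that heating to high temperature is always cheap.

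## A Preparing Gibbs states from real-time dynamics

**Theorem A.1.** *After $K$ is increased, Theorems 1.1 and 1.3(a) remain true if each input copy of $\rho_\beta$ is replaced by one use of the unitary $e^{-i\beta H}$.*

*Proof.* We use the observables of [HKT22, Appendix A]. For each $a$, choose a single-qubit Pauli $P_a$ that anticommutes with $E_a$, and let $Q_a=iP_aE_a$. Up to sign, $Q_a$ is a Pauli string with the same support as $E_a$.

For a given color, prepare the product state $\sigma$ that is $(I+P_a)/2$ on the qubit of $P_a$ for each $a$ of that color, and $I/2$ elsewhere. Apply the unitary, and measure each such $Q_a$ qubit by qubit to obtain a record of $a$.

Let $O$ be the product operator that is twice the observed projector on each qubit already read, and $I$ elsewhere. Since $Q_a$ anticommutes with $P_a$, we have $\operatorname{Tr}(O_i\sigma_i)=1$ for all $i$. Define
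$$\mathcal Z_O(z)=\operatorname{Tr}\big(Oe^{-iH(z)}\sigma e^{iH(z)}\big).$$
This function equals $1$ at the origin and factorizes over sets of terms with disjoint supports. It does not depend on $O_i$ once the terms acting on qubit $i$ are deleted. It satisfies (2) with right side $2^{L|F|}\prod_{b\in F}(e^{2|z_b|}-1)$. The proof of Theorem 3.1 therefore applies, with a smaller $\varrho$.

As in Lemma 4.2, the conditional mean of $Q_a$ is a signed average of ratios of these functions. Its constant coefficient vanishes. By the same two cases as in that lemma, its coefficient of $\theta_b$ is $-i\operatorname{Tr}(OQ_a[E_b,\sigma])=2\delta_{ab}$. Define the value of the record to be the outcome of $Q_a$ times an independent sign of mean $1/2$. Then (5) holds, and the rest of Section 4.2 is unchanged. ∎
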